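# Limits to Speeding Up Basic Moves in Bayesian DAG Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard Markov chain on Bayesian network structures changes one arc at a time and rejects most proposals. Nikzad et al. (2025) left open whether all rejections can be skipped without examining every neighbor of the current graph. For $n$ nodes with $K$ candidate parents each, $O(nK)$ operations per accepted move suffice, with a small error probability. We give two nearly matching worst-case lower bounds, for $K\approx n^\kappa$ with any fixed $\kappa\in[0,1]$. First, unconditionally, computing the exact acceptance probability by additions alone, as sum-trees do, takes $nK/\operatorname{polylog} n$ additions per move. Second, assuming the $k$-Orthogonal Vectors hypothesis for all $k$, no simulator of any kind saves a polynomial factor. Both bounds hold in stationarity and allow any polynomial preprocessing. They apply to general scores with maximum indegree two, and to BDeu scores of constructed binary data with maximum indegree four.

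## 1 INTRODUCTION

Bayesian learning of a Bayesian network yields a posterior distribution over directed acyclic graphs (DAGs). Except on small networks, this distribution has to be approximated, usually by Markov chain Monte Carlo. The oldest chain for the task uses *basic moves*, each of which inserts, removes, or reverses one arc (Madigan and York, 1995; Giudici and Castelo, 2003). Later samplers add moves that redraw whole parent sets (Grzegorczyk and Husmeier, 2008; Su and Borsuk, 2016; Nikzad and Koivisto, 2026).

Most basic proposals are rejected, because they lower the score or close a cycle. The *Gibby* sampler of Nikzad et al. (2025) skips rejections of the first kind and thereby gains orders of magnitude on benchmarks. Its authors also describe an ideal scheme that would skip both kinds. They report knowing no way to realize it short of going through all neighbors of the current DAG.

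This paper shows that, in the worst case and in two precise senses, there is essentially no better way. Let each of the $n$ nodes have $K$ candidate parents, so that a DAG has at most $nK$ neighbors. The choice $K=n-1$ imposes no restriction.

In Section 3, we realize the ideal scheme with $O(nK)$ operations per accepted move. This is a simple adaptation of the randomized path counting of King and Sagert (2002), and it sets the target for the lower bounds.

In Section 4, we construct posteriors on which the chain conducts a search. A few moves select a new combination of stored vectors. The acyclicity constraint then tests the combination against almost $nK$ node pairs at once. The construction needs maximum indegree two with general scores, or four with BDeu scores of specially designed data.

In Section 5, we derive the lower bounds. The first is *unconditional*, but concerns only implementations of the ideal scheme that form their sums by additions. The second concerns *all simulators*, even approximate ones that output only the last state, and assumes the hardness of $k$-Orthogonal Vectors. Under the same assumption, changing the method does not help either. If the basic chain converges in $M$ accepted moves from a given initial distribution, then in the worst case no algorithm estimates the arc probabilities polynomially faster than $nKM$, even after polynomial preprocessing.

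The closest earlier result is due to Abboud and Vassilevska Williams (2014). They gave a conditional $n^{2-o(1)}$ bound per operation for maintaining whether all sources reach all sinks in a sparse digraph. We borrow their encoding of orthogonality as non-reachability and their way of outlasting polynomial preprocessing. Their updates and queries, however, come from an adversary. A Markov chain chooses its own updates, and a simulator need not even visit the intermediate states. Our main task is to make a reversible chain in equilibrium do the adversary's work. Ju et al. (2026) also compare a local chain to arbitrary samplers, for the hard-core model and at the scale of exponential running times. We know of no earlier lower bound on the cost of simulating basic moves.

## 2 PRELIMINARIES

We fix the model and the chain, and then state the hardness assumption.

### 2.1 Scores and Instances

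An *instance* has $n$ nodes, a maximum indegree $d$, and for each node $i$ a set $C_i$ of $K$ candidate parents and a local score $\pi_i$. The score $\pi_i(S)$ is positive if $S\subseteq C_i$ and $|S|\le d$, and zero otherwise. A DAG $G$ with parent sets $A_i$ has score $\pi(G)=\prod_i\pi_i(A_i)$ and posterior probability $P(G)\propto\pi(G)$.

For the lower bounds, we fix $\kappa\in[0,1]$ and put
$$K=\min\{n-1,\ \lceil n^\kappa\rceil+4\}.$$
We consider two classes of instances.

- In an *explicit instance*, $d=2$, and the positive local scores are powers of two whose $O(\log n)$-bit exponents can be looked up in constant time.
- In a *BDeu instance*, $d=4$, and the scores are the BDeu scores (Heckerman et al., 1995), with equivalent sample size 1, of a given binary dataset of size $O(n^{40})$. The structure prior gives each arc the factor $1/\gamma$, where $\gamma=1$ (uniform) or $\gamma=n$ (sparse). Either choice will do.

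### 2.2 The Basic Chain

In a *step* from $G$, the chain draws an ordered pair $ij$ of distinct nodes, each with probability $q=1/(n(n-1))$. It forms $G^{ij}$ by removing the arc $ij$ if that is present, reversing $ji$ if that is present, and adding $ij$ otherwise. Let
$$b_{ij}=q\min\{1,\ \pi(G^{ij})/\pi(G)\},$$
where the product of local scores is taken even if $G^{ij}$ is cyclic. Let $a_{ij}=b_{ij}$ if $G^{ij}$ is acyclic, and $a_{ij}=0$ otherwise. The chain goes to $G^{ij}$ with probability $a_{ij}$. We call a step that changes the state a *move*.

Write $a=\sum a_{ij}$ and $b=\sum b_{ij}$, and let $\bar a$ and $\bar b$ be their posterior means. Always $a\le b\le nKq$. A run $G_0,\dots,G_T$ is *stationary* if $G_0$ is drawn from $P$. It then makes $\bar aT$ moves in expectation.

The ideal scheme waits a geometric time with mean $1/a$ and draws $ij$ with probability $a_{ij}/a$, as in the rejection-free method of Bortz et al. (1975). Gibby uses the numbers $b_{ij}$ instead, keeps them in sum-trees, and discards cyclic proposals. It thus handles $\bar bT$ proposals in expectation.

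### 2.3 Orthogonal Vectors

In *$k$-Orthogonal Vectors* ($k$-OV), we are given $k$ lists, each of at most $L$ subsets of $[D]=\{1,\dots,D\}$. A *solution* is a choice of one set from each list such that the chosen sets have empty intersection. The task is to decide whether a solution exists.

**Definition 1** ($k$-OV hypothesis; see Gao et al., 2017). *For no $\epsilon>0$ can $k$-OV be solved by a bounded-error randomized algorithm in time $L^{k-\epsilon}D^{O(1)}$.*

The hypothesis used to be derived from the strong exponential time hypothesis. Recent subexponential algorithms for formulas of bounded clause width refute the latter (see MIT Hardness Group et al., 2026), and we do not use it. We know of no refutation of the $k$-OV hypothesis. A refutation would give an $O((2-\epsilon)^\nu)$-time satisfiability algorithm for formulas with $\nu$ variables and $2^{o(\nu)}$ clauses of arbitrary width (Williams, 2005). We state our conditional results as reductions.

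## 3 REJECTION-FREE BASIC MOVES

Let $\#(j,i)$ be the number of directed paths from $j$ to $i$ in $G$, with $\#(i,i)=1$. Then $G^{ij}$ is acyclic exactly when $\#(j,i)=[ji\in G]$. Following King and Sagert (2002), we keep path counts modulo a random prime $p$, but only for the pairs with $i\in C_j$. Karczmarz and Sankowski (2023) use path counting similarly in sparse DAGs.

**Algorithm R**

**R1** For each $j$ and $i\in C_j$, set $a_{ij}$ to $b_{ij}$ if $\#(j,i)\equiv[ji\in G]\pmod p$, and to $0$ otherwise. Add these up to get $a$.

**R2** Wait a geometric time with mean $1/a$. Move to $G^{ij}$ with probability $a_{ij}/a$.

**R3** Treat a reversal as a removal followed by an insertion. When an arc $uv$ is inserted or removed, compute $\#(\cdot,u)$ and $\#(v,\cdot)$ along a topological order. Then add $\#(j,u)\,\#(v,i)$ to each stored $\#(j,i)$, or subtract it, respectively.

**Proposition 1.** *With a random prime of $O(\log(nT/\epsilon))$ bits, Algorithm R simulates $T$ steps to within total variation distance $\epsilon$. Apart from drawing the prime, it uses $O(n^2K)$ arithmetic operations and score look-ups for initialization, and $O(nK)$ per move.*

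*Proof.* In a DAG, no path ending at $u$ or starting at $v$ contains $uv$, so R3 is correct. There are at most $nK$ arcs. Hence each pass over the graph costs $O(nK)$, and $n$ passes initialize the counts.

Couple the algorithm with a copy that uses exact counts, whose run is independent of $p$. The two agree unless $p$ divides one of at most $(T+1)nK$ positive integers below $2^n$. Each of these has fewer than $n$ prime divisors. It therefore suffices to draw $p$ uniformly from at least $(T+1)n^2K/\epsilon$ primes. ∎

## 4 A CHAIN THAT SEARCHES

Fix $t\ge1$. Let $X,Y,Z_1,\dots,Z_t$ be nonempty lists of at most $L$ subsets of $[D]$, with $|Y|\le L^\kappa$. We assume that $L$ is large. Hidden constants may depend on $t$.

### 4.1 Dials

We need to open and close many paths in a coordinated way, by single reversals, without joining the paths to one another. The following gadget does this, in the spirit of constraint logic (Hearn and Demaine, 2005).

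**Definition 2** (dial). *Let $r=3D+2$. A dial is a path $p_0,\dots,p_r$, in which edge $j$ joins $p_{j-1}$ and $p_j$. If $3\mid j$, the edge is on when it points to $p_j$. Otherwise it is on when it points to $p_{j-1}$. An edge with the opposite orientation is off. The dial is at position $h\in\{0,\dots,r\}$ if edges $1,\dots,h$ are on and the rest are off.*

For $e=1,\dots,D+1$, *cell* $e$ consists of the *left node* $p_{3e-3}$, the *center* $p_{3e-2}$, and the *right node* $p_{3e-1}$. Left and right nodes are *outer* nodes, and edges between cells are *links*. At position $h$, the following properties are immediate from the definition.

- **(D1)** A center has at most one parent in the dial.
- **(D2)** If a center points to an outer node, then the link at that node, if there is one, also points to it.
- **(D3)** The center of cell $e$ points to its left node exactly when $h\ge 3e-2$. The center of the last cell points to its right node exactly when $h<r$.

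### 4.2 Wiring

The *skeleton* has a node for each $x\in X$ and each $y\in Y$, and a dial for each member of each $Z_i$. It also has nodes $o$ and $o'$, and nodes $(e,i)$ for $e\in[D]$ and $0\le i\le t$. Its *fixed arcs* are as follows.

1. There is an arc $x\to(e,0)$ whenever $e\in x$, and an arc $(e,t)\to y$ whenever $e\in y$.
2. For $z\in Z_i$ and $e\in[D]$, an arc leads from $(e,i-1)$ to the center of cell $e$ of dial $z$. If $e\in z$, another leads from the left node of that cell to $(e,i)$.
3. There are arcs $x\to o$ and $o'\to y$ for all $x$ and $y$. For each $i$, the last cells of the dials of $Z_i$ are joined in series from $o$ to $o'$. Each is entered at its center and exited at its right node.

Every center has exactly one fixed parent. Where a node has more than two fixed parents, we route them through a private binary in-tree of new nodes. Finally, we add sinks with fixed parents $o$ and $o'$, until they form at least half of the nodes and the skeleton has $n_0=\Theta(LD)$ nodes, with $n_0\ge L$.

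For a vector $h$ of dial positions, let $G(h)$ consist of the fixed arcs and the dials at those positions. Its indegrees are at most two, by (D1). For $\tau\in Z_1\times\dots\times Z_t$, let $h^\tau$ put the dials of $\tau$ at position $r$ and all other dials at $0$. We call the arcs $y\to x$ *test arcs*.

**Lemma 2.** *Each $G(h)$ is acyclic. If $G(h)+yx$ is acyclic, then $(x,y,\tau)$ is a solution for some $\tau$ whose dials are all at position $r$. Moreover, $G(h^\tau)+yx$ is acyclic if and only if $(x,y,\tau)$ is a solution.*

*Proof.* A path can enter a dial only at a center, and by (D2) it cannot then cross a link. Deleting the links and contracting the cells leaves an acyclic graph. As a dial contains no cycle, $G(h)$ is acyclic.

If no dial of some $Z_i$ is at position $r$, then by (D3) every $x$ reaches every $y$ through $o$ and $o'$. Otherwise, pick $z_i\in Z_i$ at position $r$ for each $i$. An element $e$ common to $x,y,z_1,\dots,z_t$ gives a path from $x$ to $y$ through $(e,0),\dots,(e,t)$. This proves the second claim.

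At $h^\tau$, all the series from $o$ to $o'$ are broken. Also, $(e,i-1)$ reaches $(e,i)$ only through the dial $z_i$ of $\tau$, and only if $e\in z_i$. Thus every path from $x$ to $y$ comes from a common element. ∎

### 4.3 Scores

Let $\Lambda$ be the power of two in $[Lr,2Lr)$, and put $\lambda=\Lambda+r$. Let $\rho$ be the distribution under which the dials are independent, each at position $0$ with probability $\Lambda/\lambda$ and at any other given position with probability $1/\lambda$. Since $\Lambda/\lambda\ge L/(L+1)$, at most $t$ dials are away from $0$ in expectation, and
$$\rho(h^\tau)\ge\lambda^{-t}(1+1/L)^{-tL}\ge(3\lambda)^{-t}.\tag{1}$$

Let the *reward* $R$ be a power of two. A DAG of indegree at most two is *clean* if it consists of some $G(h)$ and a set $J$ of test arcs. Its *weight* is $\mu(G)=\rho(h)R^{|J|}$.

The BDeu instance has additional nodes and a fixed set of additional arcs, the *frame*. No frame arc starts at a skeleton node. For that instance, the graphs $G(h)$ and the clean DAGs are understood to include the frame.

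**Proposition 3** (Suppl. A). *There is an explicit instance with $n=n_0$, and a BDeu instance with $n=3n_0+4$, with the following properties, provided $n^{-3}\le R\le2^n$.*

*(i) The DAGs that are not clean have total posterior probability $O(n^{-3})$.*

*(ii) Each clean $G$ has $P(G)=(1+O(1/n))\,\mu(G)/\sum_{G'\,\mathrm{clean}}\mu(G')$.*

*(iii) In each clean DAG, at least half of the nodes have $d$ parents.*

*The explicit instance can be built in time $O(nK)$. The BDeu instance can be built in time polynomial in $n$, with an exponent independent of $t$.*

### 4.4 Dynamics

We use two settings of the reward. With a small reward, the chain wanders through the tuples $\tau$. With a large reward, it also holds on to a solution once it has found one.

**Proposition 4** (Suppl. B). *In both cases below, $\bar a=O(q)$. Moreover, the stated claims hold with $T=\lceil C\lambda^tr^2/q\rceil$, for a constant $C$ depending only on $t$.*

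*(i) Suppose $1/20<R|X||Y|\le1/10$. Then, for each $\tau$, a stationary run of $T$ steps visits $G(h^\tau)$ with probability at least $1/2$.*

*(ii) Suppose $100\le R/(3\lambda)^t<200$ and there is at most one solution. Let $G_0=G(h)$ with $h$ drawn from $\rho$. Then the law of $G_0$ has density $O(1)$ with respect to $P$, and the law of $G_T$ is within total variation distance $1/100$ of $P$. If $(x,y,\tau)$ is the solution, the arc $yx$ has posterior probability at least $0.98$. If there is no solution, the posterior probability of having any test arc is $o(1)$.*

Note that $qT\le L^tD^{O(1)}$, up to a constant factor.

## 5 LOWER BOUNDS

### 5.1 Additive Implementations

We first consider implementations of the ideal scheme that obtain $a$ from stored partial sums. We use the semigroup model of range searching (Fredman, 1981), in which the summands are indeterminates.

**Definition 3** (additive circuit). *An additive circuit for a run $G_0,\dots,G_T$ has one input per node pair, and gates that add two earlier values. For each $s$, some gate or input must depend on exactly the pairs $ij$ with $a_{ij}>0$ at $G_s$. The size of the circuit is its number of gates.*

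An implementation that forms $a$ by adding up the terms $a_{ij}$, grouped and cached in any way, yields such a circuit: identify all the values that a pair takes over time. This covers any arrangement of sum-trees. The model is generous in that acyclicity checks are free and the whole run is known in advance.

**Theorem 5.** *Fix $\kappa\in[0,1]$, $c>0$, and either class of instances. There are instances with arbitrarily large $n$, and run lengths $T$ with $M:=\bar aT\ge n^c$, such that the smallest additive circuit for a stationary run has expected size at least*
$$M\cdot nK/(\log n)^{O(1)}.$$
*The exponent of the logarithm depends on $c$.*

The size includes any additions made in preprocessing. Since $c$ is arbitrary, polynomial preprocessing does not help.

*Proof.* Fix an integer $t>c$. We build lists that have many solutions but allow little sharing of partial sums. We use polynomial designs as in Nisan and Wigderson (1994).

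Let $g=\lceil\log_2L\rceil$ and $u=8g$, and let $p$ be a prime in $[8g^2,16g^2]$. Take distinct polynomials $\phi_1,\dots,\phi_L$ over $\mathbb F_p$ of degree below $g$. For $i\le L$ and $j\le L^\kappa$, put
$$x_i=\{(\alpha,\phi_i(\alpha),\beta):\alpha,\beta\in\mathbb F_p\},\qquad y_j=\{(\alpha,\beta,\phi_j(\alpha)):\alpha,\beta\in\mathbb F_p\}.$$
Each *curve* $x_i\cap y_j$ has $p$ points, and two curves share fewer than $g$ points. Thus any $u$ curves cover at least $up-u^2g/2\ge up/2$ points.

Draw $L$ subsets of $\mathbb F_p^3$, including each point in each set independently with probability $1/p$. A set misses a given curve with probability at least $1/4$. It misses $u$ given curves with probability at most $\exp(-u/2)$. With probability $1-o(1)$, therefore, both of the following hold.

- Every curve is missed by at least $L/8$ of the sets. This follows from the Chernoff bound.
- No $u$ curves are all missed by $u$ of the sets. Here the union bound gives a failure probability of at most $L^{3u}\exp(-u^2/2)\le L^{-u}$.

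Fix such sets. Let the universe consist of $t$ copies of $\mathbb F_p^3$, so that $D=O(\log^6L)$. The lists $X$ and $Y$ consist of the $x_i$ and $y_j$, repeated in every copy. The list $Z_i$ has one member for each random set. That member equals the random set in copy $i$ and contains the other copies in full. Then $(x,y,\tau)$ is a solution exactly when all $t$ random sets named by $\tau$ miss the curve of $(x,y)$.

Let $F_\tau$ be the set of test arcs $yx$ for which $(x,y,\tau)$ is a solution. We have
$$\sum_\tau|F_\tau|\ge|X||Y|(L/8)^t,$$
and any $u$ test arcs lie together in $F_\tau$ for fewer than $u^t$ tuples $\tau$.

Take the instance and the run length of Proposition 4(i). The next step is the classical argument of Nechiporuk, Mehlhorn, and Pippenger (see Jukna and Sergeev, 2013). Call a gate *large* if it depends on at least $u$ test arcs. If the run visits $G(h^\tau)$, then by Lemma 2 the circuit has an output whose test arcs are exactly $F_\tau$.

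Suppose this output is large, and let $v$ be the number of large gates leading to it, itself included. Each of them, except the output, feeds another one. So at most $v+1$ of their $2v$ incoming wires come from inputs or from gates that are not large. Hence $v\ge|F_\tau|/u-1$. If the output is not large, this inequality holds with $v=0$.

A large gate is counted for fewer than $u^t$ tuples, and each tuple is visited with probability at least $1/2$. The expected size is therefore at least
$$\frac1{2u^t}\sum_\tau\Big(\frac{|F_\tau|}u-1\Big)\ge\frac{L^t|X||Y|}{(\log L)^{O(1)}}.$$
Up to polylogarithmic factors, $n$ is $L$, the product $nK$ is $|X||Y|$, and $M=O(qT)$ is at most $L^t$. Finally, the run visits at least $L^t/2$ distinct states in expectation, so $M\ge L^t/2-1\ge n^c$. ∎

### 5.2 Arbitrary Simulators

Theorem 5 does not cover algorithms that subtract, or that avoid computing $a$, as Gibby does. We now allow any algorithm.

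**Definition 4** (simulator). *A simulator receives an instance, a DAG $G_0$ of positive score, and a number $T$. It returns a DAG whose law is within total variation distance $1/4$ of the law of $G_T$ given $G_0$.*

**Theorem 6.** *Fix $\kappa\in[0,1]$ and $c,\delta>0$. Suppose that a simulator, with $G_0$ drawn from the posterior, has expected running time*
$$O\big(n^c+n^{-\delta}(nK\bar a+\bar b)\,T\big).\tag{2}$$
*If this holds on explicit instances, the $k$-OV hypothesis fails for every $k\ge3$ with $k>c+1-\kappa$. If it holds on BDeu instances, the hypothesis fails for all sufficiently large $k$.*

In words, under the hypothesis one can improve polynomially neither on the $nK$ operations per move of Algorithm R nor on the number of proposals that Gibby makes.

*Proof.* Let $t=k-2$. First suppose that $|Y|\le L^\kappa$ and that there is at most one solution. Build the instance of Proposition 4(ii), draw $G_0$ as described there, and call the simulator with the given $T$. Answer yes if the returned DAG has a test arc. This happens with probability at least $0.98-0.01-0.25=0.72$ if a solution exists, and at most $0.27$ otherwise.

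The law of $G_0$ has bounded density with respect to $P$, so the expected time is still bounded by (2). Using $\bar a=O(q)$ and $\bar b\le nKq$, this is
$$O(n^c+n^{-\delta}nKqT)=O\big((L^c+L^{1+\kappa+t-\delta})D^{O(1)}\big).\tag{3}$$
Stopping at 100 times this bound adds at most $0.01$ to the error probability. A majority vote over $O(\log L)$ repetitions reduces the error to $L^{-3}$.

For general lists, we isolate a solution by subsampling, after Valiant and Vazirani (1986). For each list in turn, draw $j$ uniformly from $\{1,\dots,\lceil\log_2L\rceil+1\}$ and keep each member with probability $2^{-j}$. Suppose that $\nu\ge1$ members of the list occur in solutions that have survived so far. If $2\nu\le2^j<4\nu$, exactly one of them is kept with probability at least $1/8$. Thus a solvable input is left with exactly one solution with probability $\Omega(\log^{-k}L)$.

Make $O(\log^{k+1}L)$ independent trials, discarding those in which a list becomes empty. In each trial, split $Y$ into $O(L^{1-\kappa})$ parts of size at most $L^\kappa$, and run the time-limited test on each part. Answer yes if any test does. Subsampling creates no solutions, and a part with several solutions cannot cause a wrong yes. The answer is therefore correct with probability $1-o(1)$.

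For explicit instances, the total time, including their construction, is
$$\big(L^2+L^{c+1-\kappa}+L^{k-\delta}\big)(D\log L)^{O(1)}.$$
This proves the first claim. For BDeu instances, first increase $c$ so that $n^c$ also covers the construction time. ∎

*Remark 1.* For explicit instances with $\kappa=0$ and $c<2$, the ordinary 2-OV hypothesis suffices. Take $t=1$, let $Y$ consist of the single set $[D]$, and apply (3).

*Remark 2.* The quadratic bound for $K=n-1$ needs indegree two. If $d=1$, the DAG is a forest and only roots can gain a parent. The total weight of additions at a root is a precomputed sum minus the terms from the root's own tree. All these totals, and the weights of removals and reversals, take $O(n)$ operations per move.

### 5.3 Other Methods of Inference

A simulator is only a means of approximating the posterior. The same instances are hard for any other means. As Nikzad et al. (2025) do, we measure accuracy by the maximum absolute deviation (MAD) of the estimated arc probabilities.

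Consider the following task. We are given an instance, a procedure that draws an initial DAG in expected time $O(n)$, and numbers $T$ and $M$. We are promised that after $T$ steps from this start, the basic chain is within total variation distance $1/100$ of the posterior and has made at most $M$ moves in expectation. We must achieve MAD at most $1/3$ with probability at least $2/3$.

By Hoeffding's inequality, $O(\log n)$ independent runs of Algorithm R solve the task, using $O((n^2K+nKM)\log n)$ operations in expectation.

**Theorem 7.** *If any algorithm solves this task in time $O(n^c+n^{-\delta}nKM)$, on explicit instances or on BDeu instances, then the respective conclusion of Theorem 6 holds.*

*Proof.* Use the instance and the start of Proposition 4(ii). Since the start has bounded density, the promise holds with $M=O(qT)$. The time bound is then (3). When the MAD is at most $1/3$, some test arc has an estimate above $1/2$ if and only if there is a solution. Continue as in the proof of Theorem 6. ∎

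## 6 CONCLUDING REMARKS

We have located the worst-case cost of a basic move at the number of candidate arcs. The lower bound is unconditional for additive implementations of the ideal scheme, and it rests on the $k$-OV hypothesis for general algorithms. In both cases the obstacle is the acyclicity constraint, as the local scores may all be precomputed.

The results concern the worst case. Our datasets are designed rather than sampled from a sparse network, and their size is a polynomial of high degree. The start in Theorem 7 is a warm one rather than the empty DAG. In Table 1 of Nikzad et al. (2025), the ratio $b/a$ stays below ten, and there we would expect Gibby to be faster than Algorithm R.

Several questions remain. One is the optimal cost per move when $b/a$ is bounded. Another is whether Theorem 5 extends to circuits with subtraction. A third is whether data sampled from a sparse network can be as hard as our designed data.

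## References

Abboud, A. and Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*.

Bortz, A. B., Kalos, M. H., and Lebowitz, J. L. (1975). A new algorithm for Monte Carlo simulation of Ising spin systems. *J. Comput. Phys.*, 17.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

Fredman, M. L. (1981). A lower bound on the complexity of orthogonal range queries. *J. ACM*, 28.

Gao, J., Impagliazzo, R., Kolokolova, A., and Williams, R. (2017). Completeness for first-order properties on sparse structures with algorithmic applications. *SODA*.

Giudici, P. and Castelo, R. (2003). Improving Markov chain Monte Carlo model search for data mining. *Mach. Learn.*, 50.

Grzegorczyk, M. and Husmeier, D. (2008). Improving the structure MCMC sampler for Bayesian networks by introducing a new edge reversal move. *Mach. Learn.*, 71.

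Hearn, R. A. and Demaine, E. D. (2005). PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theor. Comput. Sci.*, 343.

Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Mach. Learn.*, 20.

Ju, Z., Liu, J., and Yin, Y. (2026). Fine-grained complexity across the computational phase transition. arXiv:2611.02702.

Jukna, S. and Sergeev, I. (2013). Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 9.

Karczmarz, A. and Sankowski, P. (2023). Fully dynamic shortest paths in sparse digraphs. *ICALP*; arXiv:2408.14406.

King, V. and Sagert, G. (2002). A fully dynamic algorithm for maintaining the transitive closure. *J. Comput. Syst. Sci.*, 65.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 4.

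Madigan, D. and York, J. (1995). Bayesian graphical models for discrete data. *Int. Stat. Rev.*, 63.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Nikzad, D. and Koivisto, M. (2026). Generalizing Metropolis–Hastings for DAG sampling. arXiv:2610.30291.

Nikzad, D., Zhilkin, A., Harviainen, J., Kuipers, J., Moffa, G., and Koivisto, M. (2025). Scaling up Bayesian DAG sampling. arXiv:2510.25254.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. Syst. Sci.*, 49.

Studený, M., Hemmecke, R., and Lindner, S. (2010). Characteristic imset: A simple algebraic representative of a Bayesian network structure. *PGM*.

Su, C. and Borsuk, M. E. (2016). Improving structure MCMC for Bayesian networks through Markov blanket resampling. *J. Mach. Learn. Res.*, 17.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47.

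Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348.

---

# Supplementary Materials

## A CONSTRUCTION OF THE SCORES

This section proves Proposition 3. Let $W=2^{4n^2}$, and let $\eta$ be the power of two in $(n^{-5}/2,n^{-5}]$. An arc into a skeleton node is *stray* unless it is a fixed arc, a dial edge in either orientation, a test arc, or a frame arc.

Over all clean DAGs, a node has at most $\max\{|Y|+2,5\}\le K$ different parents. We include them in its candidate set and fill up the set arbitrarily. The restriction to candidates thus excludes no clean DAG.

### A.1 Explicit Scores

For an allowed parent set, let the local score be the product of the following factors, each assigned to the node that receives the arcs in question.

- Each fixed arc, each link, each dial arc into a center, and each arc $p_{r-1}\to p_r$ earns $W$.
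- Each arc $p_1\to p_0$ earns $W/\Lambda$.
- Any other arc from a center to an outer node of its cell earns $W$ if the link at that node also points to the node. Otherwise it earns no factor.
- Each test arc earns $R$, and each stray arc earns $\eta$.

Call a fixed arc or a dial edge *paid* if it earns one of the first three factors. Let $\sigma$ be the total number of fixed arcs and dial edges.

We claim that a DAG of indegree at most two has all $\sigma$ of them paid exactly when it contains some $G(h)$. One direction follows from (D2). For the other, suppose that all are paid, so that all are present. Suppose also that in some dial, edge $j$ is off and edge $j+1$ is on.

- If $j\equiv1\pmod3$, the center $p_j$ has both dial neighbors as parents. With its fixed parent, it has three.
- If $j\equiv2\pmod3$, then $p_{j-1}\to p_j\to p_{j+1}$, and edge $j$ is unpaid.
- If $j\equiv0\pmod3$, then $p_{j+1}\to p_j\to p_{j-1}$, and edge $j+1$ is unpaid.

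Each case is a contradiction. So the edges that are on form a prefix, which proves the claim.

A clean DAG with $v$ dials away from $0$ has score $W^\sigma\Lambda^{-v}R^{|J|}$, which is proportional to its weight $\mu$. The total score $\Pi$ of the clean DAGs is at least $W^\sigma$.

A DAG that contains no $G(h)$ has at most $2n$ test arcs, and thus score at most $W^{\sigma-1}2^{2n^2}$. There are at most $2^{n^2}$ such DAGs, so together they score at most $2^{-n^2}\Pi$.

Every remaining DAG that is not clean arises from a clean one by adding stray arcs. Together these score at most
$$\big((1+\eta)^{n^2}-1\big)\Pi=O(n^{-3})\,\Pi.$$
This gives (i) and (ii). The padding sinks give (iii). A local score can be read off the skeleton in constant time.

### A.2 Designing a Dataset

Designing data to obtain prescribed scores goes back to Chickering (1996). We use the fact that BDeu is linear in the characteristic imset of the DAG (Studený et al., 2010). Say that node $i$ *covers* a node set $E$, with $|E|\ge2$, if $i\in E$ and $E\setminus\{i\}\subseteq A_i$. In a DAG, only the topologically last node of $E$ can cover it.

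**Lemma 8.** *Let each node set $E$ with $2\le|E|\le5$ either be declared penalized or be given a target $\omega(E)\in[-3\ln n,\,n^4]$. For large $n$, one can compute in polynomial time a binary dataset of size $O(n^{40})$ such that every DAG of indegree at most four has*
$$\ln\pi(G)=\mathrm{const}+\sum_{E\text{ covered in }G}\omega'(E).$$
*Here $\omega'(E)\le\ln\eta$ if $E$ is penalized, and $\omega'(E)=\omega(E)+O(n^{-2})$ otherwise.*

*Proof.* Let the variables take values $\pm1$. For a node set $S$, let $m_\xi$ count the data points with configuration $\xi$ on $S$, and put
$$\Phi(S)=\sum_{\xi\in\{\pm1\}^S}\big[\ln\Gamma(m_\xi+2^{-|S|})-\ln\Gamma(2^{-|S|})\big].$$
The log marginal likelihood of node $i$ is $\Phi(A_i\cup\{i\})-\Phi(A_i)$. Write $\Phi(S)=\sum_{E\subseteq S}\hat\Phi(E)$ by Möbius inversion. The claimed formula then holds with
$$\omega'(E)=\hat\Phi(E)-[\,|E|=2\,]\ln\gamma.$$

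Let $H$ be a table with $n$ columns and $m_0\le(2n)^{10}$ rows, in which any ten columns are uniformly distributed. To obtain one, evaluate all polynomials of degree below ten at $n$ points of a field of characteristic two and size below $2n$, and keep one bit of each value.

Let $\chi_E$ be the product of the columns in $E$. Let the table $H_E$ contain each row of $H$ with $\chi_E=1$ twice. It has $m_0$ rows. For $1\le|F|\le5$, the sum of $\chi_F$ over $H_E$ equals the sum of $(1+\chi_E)\chi_F$ over $H$, which is $m_0[F=E]$.

The dataset consists of $n^{30}$ tables, so it has $m=n^{30}m_0$ rows. A fraction $\theta_E$ of the tables are copies of $H_E$, and the rest are copies of $H$. With $\theta_E=0$ for $|E|\le1$, we get for $|S|=s\le5$ that
$$m_\xi=m2^{-s}\Big(1+\sum_{E\subseteq S}\theta_E\chi_E(\xi)\Big).$$

Let $\theta=\max_E\theta_E$, which will be $o(1)$. Expand $\ln\Gamma$ around $w=(m+1)2^{-s}$. Its second derivative there is $1/w+O(w^{-2})$, and its third derivative nearby is $O(w^{-2})$. The linear terms cancel in the sum over $\xi$, and the $\chi_E$ are orthogonal. Hence
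$$\Phi(S)=\varphi_s+\frac m2\sum_{E\subseteq S}\theta_E^2+O(\theta^2+m\theta^3),$$
where $\varphi_s=2^s[\ln\Gamma(w)-\ln\Gamma(2^{-s})]$. By Stirling's formula,
$$\varphi_s=(m+1)\big(\ln(m+1)-1-s\ln2\big)-2^{s-1}\ln m+O(1).$$

For $|E|\ge2$, Möbius inversion removes the part that is affine in $s$ and turns $2^{s-1}$ into $1/2$. Thus
$$\omega'(E)=\tfrac m2\theta_E^2-\psi_{|E|}+O(\theta^2+m\theta^3),$$
where
$$\psi_s=[s=2]\ln\gamma-\sum_{j=0}^s(-1)^{s-j}\binom sj\varphi_j=[s=2]\ln\gamma+\tfrac12\ln m+O(1).$$

For a penalized set, take $\theta_E=0$. For any other set, round $\sqrt{2(\omega(E)+\psi_{|E|})/m}$ to a multiple of $n^{-30}$. The radicand is positive, since $\frac12\ln m\ge15\ln n$.

Now $\theta=O(n^{-13})$, so the fractions sum to less than one. Rounding changes $m\theta_E^2$ by $O(m_0n^{-13})=O(n^{-3})$. Also $m\theta^2=O(n^4)$, so $m\theta^3=O(n^{-9})$. The targets are therefore met, and a penalized set has $\omega'(E)\le-15\ln n+O(1)\le\ln\eta$. ∎

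### A.3 BDeu Scores

Lemma 8 rewards a set regardless of which member covers it. The frame serves to break this symmetry.

Give each skeleton node $i$ two private *anchors* $i'$ and $i''$, and add a set $B$ of four further nodes. The frame has arcs from all of $B$ to every anchor, and from $i'$ and $i''$ to $i$. Call the sets $\{i,i',i''\}$, and the sets $B\cup\{\alpha\}$ for anchors $\alpha$, *heavy*. Apply Lemma 8 with the following choices.

- Each heavy set has target $16n\ln W$.
- If Section A.1 gives node $i$ a factor $W$, $W/\Lambda$, or $R$ for having the one or two parents $F$, then $\{i,i',i''\}\cup F$ has the logarithm of that factor as its target.
- The pairs within $B$ are penalized. So are the sets $\{i,i',i'',j\}$ for which $ji$ is stray.
- All other sets have target $0$.

A DAG covers at most $15n$ sets, so the errors in the targets change its score by a factor $1+O(1/n)$. Targets of sets that are not heavy are at most $\ln W$. A DAG that misses a heavy set therefore has at most $O(W^{-n})$ times the score of $G(0)$, where $0$ is the vector with all dials at $0$. The total contribution of these DAGs is exponentially small.

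Now let a DAG cover all heavy sets, and fix a topological order. Let $\beta$ be the last node of $B$. An anchor after $\beta$ has parent set exactly $B$. An anchor $\alpha$ before $\beta$ forces the parent set of $\beta$ to be $(B\setminus\{\beta\})\cup\{\alpha\}$. So at most one anchor comes before $\beta$.

Consequently, the later of $i'$ and $i''$ has parent set $B$ and cannot cover $\{i,i',i''\}$. That set must be covered by $i$. Three facts follow.

1. Every skeleton node comes after $\beta$, has its anchors as parents, and has at most two other parents. No arc leads from the skeleton to $B$ or to an anchor.
2. A set containing $\{i,i',i''\}$ can be covered only by $i$, since another skeleton node would need five parents.
3. The subgraph on $B$ and the anchors is determined by a DAG on $B\cup\{\alpha\}$ for a single anchor $\alpha$. There are thus $O(n)$ possibilities. All but the one given by the frame have an arc within $B$.

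By the first two facts, the score is a constant times the product of the factors of Section A.1, up to $1+O(1/n)$. The only differences are that a stray arc contributes at most $\eta$, and that each arc within $B$ contributes a further factor of at most $\eta$.

The estimates of Section A.1 now apply, with frame arcs ignored when counting parents. By the third fact, the relative contribution of stray arcs and altered frames is
$$O\Big(\big(1+O(n\eta)\big)(1+\eta)^{n^2}-1\Big)=O(n^{-3}).$$
This gives (i) and (ii). The $2n_0$ anchors give (iii). ∎

## B ANALYSIS OF THE CHAIN

This section proves Proposition 4. The chain may mix slowly from rare states, so we discard a set of small probability, as is customary for warm starts (Lovász and Simonovits, 1993). Two clean DAGs are *adjacent* if they differ by one basic move. Such a move shifts one dial by one position, or adds or removes one test arc.

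### B.1 Total Weight and Acceptance Rate

The graphs $G(h)$ have total weight 1. In case (i), the clean DAGs have total weight at most
$$(1+R)^{|X||Y|}\le\exp(1/10).$$
So the graphs $G(h)$ have posterior probability at least $0.9$ for large $n$.

In case (ii), Lemma 2 shows that the only possible test arc in a clean DAG is the arc $yx$ of the solution $(x,y,\tau)$. Let $U$ be the set of $h$ for which $G(h)+yx$ is acyclic, with $U=\emptyset$ if there is no solution. If there is one, then $h^\tau\in U$, and every $h\in U$ has the dials of $\tau$ at position $r$. By (1),
$$100\le R\rho(U)\le R\lambda^{-t}\le200\cdot3^t.$$
The total weight is $1+R\rho(U)$. Proposition 3 now gives the claims about the initial density and the test arcs.

In both cases, $P(G)=\Theta(\mu(G))$ on clean DAGs.

For a clean $G$, let $\zeta(G)$ be the number of dials away from $0$ plus the number of test arcs. In each adjacent pair, one member is obtained from the other by lowering a dial or removing a test arc. The stationary flow between them is $q\min\{P(G),P(G')\}$ in each direction. Therefore
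$$\bar a\le O(n^{-3})+2q\sum_{G\text{ clean}}P(G)\zeta(G).$$
The sum $\sum\mu(G)\zeta(G)$ is at most $\exp(1/10)(t+1/10)$ in case (i), and at most $t+R\lambda^{-t}(2t+1)$ in case (ii). Hence $\bar a=O(q)$.

### B.2 Two Inequalities

Let $Q$ be the transition matrix and $\|\cdot\|$ the norm of $L^2(P)$. For a function $f$ on DAGs, put
$$\mathcal E(f)=q\sum_{\{G,G'\}}\min\{P(G),P(G')\}\,\big(f(G)-f(G')\big)^2,$$
where the sum is over adjacent clean DAGs.

A proposal $ij$ is rejected if $j$ has $d$ parents and $i$ is not among them. By Proposition 3(iii), we thus have $Q(G,G)\ge1/3$ for clean $G$, and so $Q^2(G,G')\ge Q(G,G')/3$. By reversibility, with the sum now over all pairs of DAGs,
$$\|f\|^2-\|Qf\|^2=\sum_{\{G,G'\}}P(G)Q^2(G,G')\big(f(G)-f(G')\big)^2\ge\mathcal E(f)/3.\tag{4}$$

Next, let $v$ be a function of the position of one dial. By the Cauchy–Schwarz inequality, its variance under $\rho$ is at most
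$$\frac1\lambda\sum_{j=1}^r\big(v(j)-v(0)\big)^2\le r^2\sum_{j=1}^r\frac1\lambda\big(v(j)-v(j-1)\big)^2.$$
Here $1/\lambda$ is the smaller of the probabilities of positions $j-1$ and $j$. Under a product measure, the variance is at most the sum of the expected one-coordinate variances (the Efron–Stein inequality). Write $\operatorname{Var}_\rho f$ for the variance of $f(G(h))$. We obtain
$$\operatorname{Var}_\rho f=O(r^2/q)\,\mathcal E(f).\tag{5}$$

### B.3 Proof of Proposition 4(i)

Let $f_s(G)$ be the probability that the chain started at $G$ avoids $G(h^\tau)$ at times $0,\dots,s$. Then $f_{s+1}$ equals $Qf_s$, except that it vanishes at $G(h^\tau)$. By (4),
$$\|f_{s+1}\|^2\le\|f_s\|^2-\mathcal E(f_s)/3.$$
So some $s<T$ has $\mathcal E(f_s)\le3/T$.

Let $\bar f$ be the mean of $f_s(G(h))$ under $\rho$. Since $f_s$ vanishes at $G(h^\tau)$, we have $\rho(h^\tau)\bar f^2\le\operatorname{Var}_\rho f_s$. By (1) and (5),
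$$\sum_h\rho(h)f_s(G(h))^2\le2(3\lambda)^t\operatorname{Var}_\rho f_s=O\Big(\frac{\lambda^tr^2}{qT}\Big)=O(1/C).$$
All other DAGs have total probability at most $0.1$, and $0\le f_s\le1$. For large $C$, we get $\|f_T\|^2\le\|f_s\|^2\le1/4$. A stationary run thus avoids $G(h^\tau)$ with probability at most $\|f_T\|\le1/2$. ∎

### B.4 Proof of Proposition 4(ii)

It remains to prove convergence. Let $1+f_s$ be the density of the law of $G_s$ with respect to $P$. By reversibility, $f_{s+1}=Qf_s$. Hence each $f_s$ has mean zero, and $|f_s|=O(1)$ uniformly. By (4), some $s<T$ has $\mathcal E(f_s)=O(1/T)$.

Write $f=f_s$, and let $\bar f$ be the mean of $f(G(h))$ under $\rho$. Comparing $G(h)+yx$ with $G(h)$ for each $h\in U$ gives
$$\sum_{G\text{ clean}}\mu(G)\big(f(G)-\bar f\big)^2\le(1+2R)\operatorname{Var}_\rho f+2R\sum_{h\in U}\rho(h)\big(f(G(h)+yx)-f(G(h))\big)^2.$$
Since $R\ge1$, the last sum is $O(\mathcal E(f)/q)$. With (5), the right-hand side is
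$$O(Rr^2/q)\,\mathcal E(f)=O(1/C).$$
The DAGs that are not clean have probability $O(n^{-3})$, and $f$ is bounded. As $f$ has mean zero,
$$\|f_T\|^2\le\|f\|^2\le\|f-\bar f\|^2=O(1/C)+O(n^{-3}).$$
The total variation distance is at most $\|f_T\|/2$, which is below $1/100$ for large $C$ and $n$. ∎
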